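\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\down}{\mathrm{down}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Finite VC dimension beats composition in private prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every class of finite VC dimension, $T$ adaptively chosen prediction queries can be answered with approximate differential privacy from $\tilde O(T^{1/4})$ examples, whereas composition gives $\tilde O(\sqrt T)$. The same holds for counting queries, with no dependence on the domain or on the Littlestone dimension. Our algorithm works with any loss of bounded sensitivity, and each of its answers is the label of a near-optimal hypothesis. For this guarantee we show that the exponent $1/4$ is optimal, and for the usual empirical loss we prove a lower bound of $\tilde\Omega(T^{1/6})$. Both lower bounds use classes of VC dimension $O(\log T)$, whose cost is polylogarithmic in $T$ when the queries are fixed in advance. The exact exponent for the empirical loss remains open.
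\end{abstract}

\section{Introduction}

A differentially private learner \citep{DMNS} publishes a hypothesis, which anyone can then evaluate anywhere. This is possible exactly for the classes of finite Littlestone dimension \citep{ALMM,BLM}. The cost is at most nearly linear in that dimension \citep{MY}, and it can be that large even in VC dimension two \citep{ST}. In particular, thresholds and half-spaces over the reals have no private learner.

{\it Private prediction} \citep{DF,BTT} is the standard way around this impossibility. The owner of the sample keeps the model, and only labels the points that users submit. The sequence of answers has to be private. For a single query, finite VC dimension is enough. For $T$ queries, advanced composition \citep{DRV} multiplies the sample size by about $\sqrt T$. This last step makes no use of the class, and so it raises the question
\begin{center}
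``Does finite VC dimension help in answering many queries privately?''
\end{center}

The answer is known to be positive when the queries are restricted. If they are drawn from the same distribution as the sample, then they can be used for further training, and their number need not affect the sample size \citep{BTT,NNSY}. If they are arbitrary but {\it oblivious}, that is, fixed before the interaction and revealed one at a time, then \cite{Yan} showed that a sample of size polynomial in the VC dimension and in $\log T$ suffices.

An attacker, however, can choose each query after seeing the earlier answers. For such {\it adaptive} queries, the improvements over composition that we know of need more than finite VC dimension. They apply to thresholds \citep{BSU}, to half-spaces \citep{Yan}, to Littlestone classes (by private learning), and to finite domains, at a price that grows with the domain \citep{HR}.

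Our first result (Theorem~\ref{thm:upper}) lowers the exponent from $1/2$ to $1/4$ for all VC classes. It applies both to prediction and to counting queries.

\subsection{Oblivious vs.\ adaptive queries}

One might hope to go further, and to match the polylogarithmic bound for oblivious queries. To discuss this we need to say what a correct answer to an adversarial query is. We ask that whenever all the hypotheses that fit the sample well agree on a query, the predictor returns their common label. We call such a predictor {\it reliable}. This is a weak form of properness: each answer comes from a good hypothesis in the class, but different answers may come from different hypotheses.

The predictor of Theorem~\ref{thm:upper} is reliable with respect to any loss that one example can change by at most one. Our second result (Theorem~\ref{thm:lower}) shows that in this generality $T^{1/4}$ is the right answer, up to logarithmic factors. It also shows that a polynomial cost remains when the loss is the number of mistakes on a realizable sample. So for reliable prediction, adaptive queries can be exponentially more expensive than oblivious ones.

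The lower bounds use reliability. They do not apply to a predictor that only has to be accurate on fresh points from the distribution of the sample.

\paragraph{Organization}
Section~\ref{sec:results} states the results and Section~\ref{sec:pre} collects definitions and background. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bounds, and Section~\ref{sec:cor} derives the corollaries. Two self-contained lemmas are proved in the appendices.

\section{Main Results}\label{sec:results}

The terms used here are defined in Section~\ref{sec:pre}. Throughout, $T\ge2$, $0<\eps\le1$ and $0<\alpha,\beta,\delta<1$.

\begin{theorem}[A fourth root suffices]\label{thm:upper}
Let $H$ be a class of VC dimension $d$ and let $\ell$ be a loss for $H$. Put $L=\ln(2T/\min\{\beta,\delta\})$ and $D=d\ln(T+1)+L$. There is an $(\eps,\delta)$-differentially private predictor for $T$ adaptive queries that is $(\Delta,\beta)$-reliable with
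\[
\Delta=O\Bigl(\frac{L}{\eps}\bigl(D^{5/4}\,T^{1/4}+D^{3/2}\bigr)\Bigr).
\]
For $T$ oblivious queries one can take $\Delta=O(D^{3/2}\sqrt L/\eps)$.
\end{theorem}

For the empirical loss, this means that with $\tilde O\bigl((d^{5/4}T^{1/4}+d^{3/2})/(\alpha\eps)\bigr)$ examples every answer comes from a hypothesis whose empirical error rate is within $\alpha$ of the best. Other losses give the two standard forms of private query answering. Below, $d^*$ is the dual VC dimension, which is always smaller than $2^{d+1}$, and
\[
M=\frac1\eps\cdot\poly\Bigl(d,\ d^*,\ \frac1\alpha,\ \log\frac{T}{\beta\delta\eps}\Bigr).
\]

\begin{corollary}[Counting queries]\label{cor:count}
Let $Q$ be a class of predicates on an arbitrary domain, with VC dimension $d$ and dual VC dimension $d^*$. There is an $(\eps,\delta)$-differentially private algorithm that, given a sample of at least $MT^{1/4}$ points, answers $T$ adaptive counting queries from $Q$, such that with probability at least $1-\beta$ all answers have error at most $\alpha$. For oblivious queries, $M$ points suffice.
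\end{corollary}

\begin{corollary}[PAC prediction]\label{cor:pac}
Let $H$ have VC dimension $d$ and dual VC dimension $d^*$. There is an $(\eps,\delta)$-differentially private predictor for $T$ adaptive queries with the following property. If it receives $MT^{1/4}$ examples drawn from a distribution $\cD$ and labeled by some $c\in H$, then with probability at least $1-\beta$ it returns $c(x)$ on every query $x$ outside a set of $\cD$-measure at most $\alpha$. This set is determined by $c$ and the sample, before any query is asked.
\end{corollary}

\begin{theorem}[A polynomial cost is necessary]\label{thm:lower}
Let $T$ be sufficiently large, and consider $(1,T^{-1/2})$-differentially private predictors for $T$ adaptive queries.
\begin{enumerate}
\item There are a finite class of VC dimension $O(\log T)$ and a loss for which every $(\Delta,\frac14)$-reliable predictor has
\[\Delta\ge\Omega\bigl(T^{1/4}/\log^2T\bigr).\]
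\item There is a finite class of VC dimension $O(\log T)$ with the following property. If a predictor uses $m$ examples and is $(m-1,\frac14)$-reliable for the empirical loss, even just on realizable samples, then
\[m\ge\Omega\bigl(T^{1/6}/\log T\bigr).\]
\end{enumerate}
\end{theorem}

In Item 2 each answer only needs to come from a hypothesis that classifies at least one example correctly.

\section{Preliminaries}\label{sec:pre}

\subsection{Prediction}

A {\it class} is a nonempty set $H\subseteq\{\pm1\}^X$. If its VC dimension is $d$, then by the Sauer--Shelah lemma it induces at most $(T+1)^d$ labelings on any $T$ points. Its {\it dual VC dimension} is the VC dimension of the class obtained by exchanging the roles of $H$ and $X$.

A {\it sample} $S$ is a sequence of $n$ records. Two samples are {\it neighbors} if they differ in one record. A {\it loss} for $H$ assigns to every sample a function $\ell_S:H\to[0,\infty)$, such that
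\[\lvert\ell_S(h)-\ell_{S'}(h)\rvert\le1\quad\text{for all $h\in H$ and all neighbors $S,S'$.}\]
The main example is the {\it empirical loss}. Here the records are examples in $X\times\{\pm1\}$, and $\ell_S(h)$ is the number of them that $h$ misclassifies. The sample is {\it realizable} if this number is zero for some $h\in H$.

A {\it predictor} is a randomized algorithm with memory. It receives a sample and then interacts with an {\it adversary} for at most $T$ rounds. In round $t$ the adversary sends a query $x_t\in X$ and the predictor returns an answer $y_t\in\{\pm1\}$. An adaptive adversary may choose $x_t$ as a function of $y_1,\ldots,y_{t-1}$. An oblivious adversary uses a fixed sequence, which the predictor does not know in advance. By conditioning on their coins we may take adversaries to be deterministic.

\begin{definition}[Reliable predictor]
An answer $y$ to a query $x$ is $\Delta$-{\it supported} if there is $h\in H$ with $h(x)=y$ and $\ell_S(h)\le\inf_H\ell_S+\Delta$. A predictor is $(\Delta,\beta)$-{\it reliable} if for every sample and every adversary, with probability at least $1-\beta$ all its answers are $\Delta$-supported.
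\end{definition}

A {\it counting query} is a predicate $q$ on records. Its value $q(S)$ is the fraction of the records of $S$ that satisfy it. If $Q$ has VC dimension $d\ge1$, then for every $S$ there is a sequence $g$ of $O(d\alpha^{-2}\log(2d/\alpha))$ records with $\lvert q(g)-q(S)\rvert\le\alpha$ for all $q\in Q$ \citep{VC}.

\subsection{Privacy}

\begin{definition}[Private predictor]
A predictor is $(\eps,\delta)$-differentially private if for every adversary and all neighbors $S,S'$, the corresponding distributions $P,P'$ of the sequence of answers satisfy $P(E)\le e^\eps P'(E)+\delta$ for every event $E$.
\end{definition}

The same definition applies to algorithms that answer counting queries. In statements about oblivious queries, both privacy and accuracy are required only against oblivious adversaries.

We need a form of composition that charges little for a coin whose outcome is almost certain. This is the principle behind the sparse vector technique and behind target charging \citep{CL}.

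\begin{lemma}\label{lem:comp}
Let $V\ge L\ge1$ and $0<\rho\le\eps/(10\sqrt{VL})$. Let $P,P'$ be distributions of a finite sequence of bits, some of whose positions are called paid. Assume that given any history, the conditional probabilities of each value of the next bit under $P$ and $P'$ are within a factor of $e^\rho$ at a paid position, and are equal at any other position. Let $W$ be the sum, over the paid positions, of the conditional probability under $P$ of the less likely value. Then for every event $E$,
\[P(E)\le e^\eps P'(E)+e^{-L}+P(W>V).\]
\end{lemma}

The proof is in Appendix~\ref{app:comp}.

\section{A private predictor for every VC class}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. The only property of $H$ that we use is that it induces at most $(T+1)^d$ labelings on any $T$ points.

\subsection{Proof overview}

\paragraph{Oblivious queries}
Consider a predictor that stays consistent with its own past answers, and chooses between the two labels of a new query by the exponential mechanism \citep{MT}. When one label is much better than the other, the choice is almost deterministic, and costs almost nothing in privacy or in accuracy. Both costs are bounded in terms of the {\it surprisal} of the run, the negative logarithm of the probability of its answers. A fixed sequence of queries has only $(T+1)^d$ labelings, so the surprisal is typically $O(d\log T)$. The idea of committing to random labels and bounding their number by the Sauer--Shelah lemma is due to \cite{Yan}.

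\paragraph{Adaptive queries}
An adaptive adversary can make the surprisal large by reacting to the labels chosen so far. We therefore run $k$ copies of the predictor and publish only a noisy majority of their labels. Each copy has influence about $1/k$ on each answer. So when $k\approx\sqrt T$, the queries are nearly independent of any single copy, and every copy behaves as if they were oblivious. This way of hiding the coins of an algorithm comes from \cite{HKMMS}.

The sample then pays only for $k$ runs of small surprisal, which compose at a cost of about $\sqrt k\approx T^{1/4}$. Thus a square root is gained twice, once in hiding the copies and once in hiding the sample.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma=\min\{\beta,\delta\}/2$, so that $e^{-L}=\gamma/T$ and $L\ge1$. Set
\[
k=\bigl\lceil L\bigl(1+\sqrt{T/D}\bigr)\bigr\rceil,\qquad
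\eta=\frac Lk,\qquad B=10D,\qquad
\lambda=\frac{\eps}{20\sqrt{kBL}}.
\]
The predictor runs $k$ copies. Copy $i$ keeps a class $H_i$, which is initially $H$. A query $x_t$ is handled as follows.
\begin{enumerate}
\item Each copy $i$ computes, for $y\in\{\pm1\}$,
\[o_y=\inf\{\ell_S(h):h\in H_i,\ h(x_t)=y\},\qquad
p^i_t(y)=\frac{e^{-\lambda o_y}}{e^{-\lambda o_{+1}}+e^{-\lambda o_{-1}}},\]
where $\inf\emptyset=\infty$. It draws a label $b^i_t$ from $p^i_t$ with fresh coins, and replaces $H_i$ by $\{h\in H_i:h(x_t)=b^i_t\}$.
\item The predictor answers $y_t=y$ with probability proportional to $\exp\bigl(\eta\,\lvert\{i:b^i_t=y\}\rvert\bigr)$.
\end{enumerate}
The classes $H_i$ never become empty. The {\it surprisal} of copy $i$ is
\[\sigma_i=\sum_{t\le T}\ln\frac1{p^i_t(b^i_t)}.\]
The analysis rests on two lemmas, which are proved in the next two subsections.

\begin{lemma}[Surprisal bounds both costs]\label{lem:costs}
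In every run, every copy $i$ ends with
\[\inf_{H_i}\ell_S\le\inf_H\ell_S+\frac{\sigma_i}\lambda
\qquad\text{and}\qquad
\sum_{t\le T}\min_yp^i_t(y)\le\sigma_i.\]
\end{lemma}

\begin{lemma}[No copy has large surprisal]\label{lem:surprisal}
For every sample and every adaptive adversary, $\Pr[\max_i\sigma_i>B]\le\gamma$.
\end{lemma}

We first check reliability. In each round, the probability that $y_t$ differs from all of $b^1_t,\ldots,b^k_t$ is at most $e^{-\eta k}=\gamma/T$. So with probability at least $1-2\gamma\ge1-\beta$, every answer is the label of some copy and all surprisals are at most $B$. By Lemma~\ref{lem:costs}, each final class $H_i$ then contains a hypothesis whose loss exceeds $\inf_H\ell_S$ by at most
\[\Delta=\frac{2B}\lambda=\frac{40B^{3/2}\sqrt{kL}}\eps
=O\Bigl(\frac L\eps\bigl(D^{5/4}T^{1/4}+D^{3/2}\bigr)\Bigr).\]
This hypothesis agrees with all the labels of copy $i$, so all answers are $\Delta$-supported.

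For privacy, fix an adversary and neighbors $S,S'$. Apply Lemma~\ref{lem:comp} to the sequence of all the bits $b^i_t$ and $y_t$, with the $b^i_t$ paid. The history determines the current query and the classes $H_i$, regardless of the sample. Hence each $o_y$ is either infinite for both samples or changes by at most one, and $p^i_t(y)$ changes by a factor of at most $e^{2\lambda}$. The conditional distribution of $y_t$ does not depend on the sample. By Lemmas~\ref{lem:costs} and~\ref{lem:surprisal}, $W\le kB$ except with probability $\gamma$. Taking $\rho=2\lambda$ and $V=kB$ gives $(\eps,2\gamma)$-differential privacy.

For oblivious queries, run a single copy with $\lambda=\eps/(20\sqrt{DL})$ and publish its labels. Each possible sequence of labels has probability $e^{-\sigma_1}$, and there are at most $(T+1)^d$ such sequences. Therefore
\begin{equation}\label{eq:oblivious}
\Ex[e^{\sigma_1}]\le(T+1)^d,
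\end{equation}
and $\Pr[\sigma_1>D]\le e^{-L}$. The two arguments above, with $D$ in place of $B$ and with $V=D$, give privacy and $\Delta=2D/\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:costs}}

\begin{proof}
Fix a round and write $b=b^i_t$. In this round $\inf_{H_i}\ell_S$ goes from $\min_yo_y$ to $o_b$. Since $p^i_t(b)\le\exp(-\lambda(o_b-\min_yo_y))$, the increase is at most $\lambda^{-1}\ln(1/p^i_t(b))$. Also,
\[\ln\frac1{p^i_t(b)}\ge1-p^i_t(b)\ge\min_yp^i_t(y).\]
Summing over the rounds gives both claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:surprisal}}

\begin{proof}
Fix a copy $i$, and let $P$ be the distribution of all labels and answers. Let $P'$ be their distribution in a modified experiment, where copy $i$ runs as before but is left out of the count in Step 2.

Under $P'$ the queries do not depend on the coins of copy $i$. We may therefore condition on the queries and use \eqref{eq:oblivious}, which gives
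\[P'(\sigma_i>B)\le(T+1)^de^{-B}\le e^{D-B}.\]

The likelihood ratio $R=P/P'$ is a product $\prod_tR_t$, where $R_t$ is the ratio of the two conditional probabilities of $y_t$. Leaving out one copy changes these by a factor of at most $e^\eta$, and $\eta\le1$. Given everything before $y_t$, the ratio $R_t$ has mean one under $P'$, so its second moment is at most $1+(e^\eta-1)^2\le e^{3\eta^2}$. Since $\eta^2T\le D$, it follows that $\Ex_{P'}[R^2]\le e^{3D}$. By the Cauchy--Schwarz inequality,
\[P(\sigma_i>B)\le\sqrt{\Ex_{P'}[R^2]\cdot P'(\sigma_i>B)}\le e^{(4D-B)/2}=e^{-3D}\le e^{-3L}.\]
Finally $k\le3L\sqrt T$ and $3Le^{-2L}\le1$. A union bound over the copies gives $ke^{-3L}\le\sqrt Te^{-L}\le\gamma$.
\end{proof}

\section{Lower bounds for adaptive queries}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}.

\subsection{Proof overview}

The two square roots in the upper bound correspond to two attacks, which we run one on top of the other. The hypotheses are decryption keys arranged in a binary tree, and each record in the sample holds some of them. Queries are encrypted bits, so a reliable predictor has to use keys from the sample.

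\paragraph{Tracing the keys}
The first attack finds the nodes of the tree that the predictor uses. It is an interactive fingerprinting code in the style of \cite{Tardos}, \cite{HU} and \cite{SU}. Whenever a node is found, the adversary replaces it by its two children, and the predictor must decide anew which nodes to use. In $T$ rounds this reveals about $\sqrt T$ nodes, each held by some record.

\paragraph{Tracing the records}
The second attack shows that a private algorithm cannot name so many held nodes. If the sets of holders are unstructured, it can name only $\tilde O(n^2)$ of them, as in the fingerprinting bounds of \cite{BUV}. This gives $T\le\tilde O(n^4)$. If the sets are nested it can name only $\tilde O(n^3)$, by the argument of \cite{BS}, and this gives $T\le\tilde O(n^6)$.

\paragraph{Passing to the empirical loss}
The relation ``this record holds that key'' has large VC dimension, so it cannot serve directly as an empirical loss. In the nested case we encode the records so that the relation has VC dimension at most two, without letting the other records learn anything about a missing one.

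\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The class}
Put $N=\lfloor\sqrt T/\ln^2T\rfloor$. A {\it key} is a string in $\cK=\{\pm1\}^{(N+1)T+N}$. The domain $X$ consists of all sets of at most $N$ strings, each no longer than a key. For $\kappa\in\cK$, let $h_\kappa(x)=+1$ if some string in $x$ is a prefix of $\kappa$, and $h_\kappa(x)=-1$ otherwise.

Given $s$ queries, the labels that $h_\kappa$ gives them are determined by the longest prefix of $\kappa$ that they list, if there is one. So there are at most $sN+1$ labelings, and the class $H_0=\{h_\kappa:\kappa\in\cK\}$ has VC dimension $O(\log N)$.

\paragraph{The records}
Consider the complete binary tree of depth $N$, and denote the children of a node $e$ by $e{+}$ and $e{-}$. Give every node an independent uniform {\it pad} $r_e\in\{\pm1\}^T$. The {\it address} $a_e$ of a node is defined recursively: the root has the empty address, and $a_{e\pm}$ is the concatenation of $a_e$, $r_e$ and the bit $\pm1$. The key of a leaf $e$ is $a_er_e$.

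For every internal node $e$, draw $\xi_e$ uniformly from $\{-n,\ldots,n\}$, and choose sets $A_{e+},A_{e-}\subseteq[n]$ with
\[\lvert A_{e+}\rvert=\min\{n,n+\xi_e\},\qquad\lvert A_{e-}\rvert=\min\{n,n-\xi_e\}.\]
These choices are independent across nodes and independent of the pads. In the {\it uniform model} each set is uniformly random given its size. In the {\it nested model} it is an initial segment of $[n]$.

An index $j\in[n]$ {\it holds} a node $e$ if $j\in A_f$ for every node $f$ other than the root on the path from the root to $e$. A node is {\it live} if some index holds it. Let $K_j$ be the set of keys of the leaves that $j$ holds. We note three properties.
\begin{itemize}
\item The sets $K_j$ do not depend on the pads of nodes that are not live.
\item Every internal node has a child $f$ with $A_f=[n]$, so $\bigcap_jK_j\ne\emptyset$.
\item In the nested model, $K_1\supseteq\cdots\supseteq K_n$.
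\end{itemize}

In the uniform model the sample is $(K_1,\ldots,K_n)$. In the nested model it is produced by the next lemma, which is proved in Appendix~\ref{app:encode}. The construction is a labeled version of the power complexes of \cite{Danzer}, which \cite{ST} used in their lower bound for private learning.

\begin{lemma}[Encoding chains in VC dimension two]\label{lem:encode}
For every finite set $\cK$ and every $n\ge1$ there are finite sets $Z,Y$, a relation $z\in y$ between them, and subsets $K(z),K(y)$ of $\cK$ for $z\in Z$ and $y\in Y$, with the following properties.
\begin{enumerate}
\item There are no $z_1,z_2,z_3$ and $y_1,y_2,y_3$ such that $z_i\in y_j$ exactly when $i\ne j$. In particular, $Y$ shatters no three points of $Z$.
\item If $z\in y$ then $K(y)\subseteq K(z)$.
\item To each chain $\cK\supseteq K_1\supseteq\cdots\supseteq K_n$ one can assign a distribution on tuples $(z_1,\ldots,z_n,y)$ with $K(y)=K_n$ and with $z_j\in y$ and $K(z_j)=K_j$ for all $j$. For every $j$, the distribution of $(z_i)_{i\ne j}$ depends only on $(K_i)_{i\ne j}$.
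\end{enumerate}
\end{lemma}

The sample in the nested model is $((z_1,+1),\ldots,(z_n,+1))$, drawn as in Item 3.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In either model, call a predictor {\it faithful} if for every sample that can arise and every adversary that asks queries from $X$, with probability at least $3/4$ each answer $y_t$ equals $h_\kappa(x_t)$ for some $\kappa\in\bigcup_jK_j$. A {\it tracer} is a randomized adversary that knows the pads, is given no other information about the sample or the sets $A_e$, and finally outputs a set $E$ of nodes. It {\it succeeds} if $E$ consists of $N$ live nodes.

\begin{lemma}[Faithful predictors reveal live nodes]\label{lem:trace}
For sufficiently large $T$ there is a tracer that asks at most $T$ queries and succeeds with probability at least $5/8$ against every faithful predictor, in either model.
\end{lemma}

\begin{lemma}[Private predictors reveal few live nodes]\label{lem:few}
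There is a constant $C$ such that the following holds for $n\ge2$. Assume that $N>Cn^2\ln^2n$ in the uniform model, or that $N>Cn^3\ln n$ in the nested model. Then against a $(1,\frac1{100n^2})$-differentially private predictor, every tracer succeeds with probability at most $1/4$.
\end{lemma}

These lemmas are proved in the next two subsections. Let $c>0$ be a small constant. Take $n=\lfloor cT^{1/4}/\ln^2T\rfloor$ in the uniform model and $n=\lfloor cT^{1/6}/\ln T\rfloor$ in the nested model. Then the assumption on $N$ in Lemma~\ref{lem:few} holds, and $T^{-1/2}\le1/(100n^2)$. So no $(1,T^{-1/2})$-differentially private predictor is faithful.

For Item 1, use the class $H_0$, let the records be subsets of $\cK$, and let
\[\ell_S(h_\kappa)=\lvert\{j:\kappa\notin K_j\}\rvert.\]
On samples from the uniform model the minimal loss is zero, and a key of loss less than $n$ belongs to $\bigcup_jK_j$. A $(\Delta,\frac14)$-reliable predictor with $\Delta<n$ would be faithful. Hence $\Delta\ge n$.

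For Item 2, the domain is the disjoint union of $Z$ and $X$. The class has a hypothesis $h_{y,\kappa}$ for every $y\in Y$ and $\kappa\in K(y)$. On $X$ it equals $h_\kappa$, and on $Z$ it equals $+1$ exactly at the points $z\in y$. Its VC dimension is at most $2+O(\log N)$.

Samples from the nested model are realizable, by Item 3 of Lemma~\ref{lem:encode} and since $K_n\ne\emptyset$. If $h_{y,\kappa}$ is correct on the example $(z_j,+1)$, then $\kappa\in K(y)\subseteq K_j$. So a predictor as in Item 2 of the theorem with $m\le n$, run on the first $m$ examples, would be faithful. Hence $m>n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trace}}

\begin{proof}
Put $U=\frac12\ln(4N)$ and $\tau=\sqrt{2T\ln(32N)}$. The tracer keeps a set of {\it active} nodes, each with a score. Initially only the root is active, with score zero. Round $t$ goes as follows.
\begin{enumerate}
\item Draw $u_t$ uniformly from $[-U,U]$ and put $\theta_t=\tanh u_t$. For each active $e$, draw an independent bit $b_{e,t}\in\{\pm1\}$ with mean $\theta_t$.
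\item Ask the query $x_t$ that lists, for each active $e$, the string
\[a_e\ r_e[1]\cdots r_e[t-1]\ \bigl(b_{e,t}\cdot r_e[t]\bigr).\]
\item On receiving $y_t$, add $y_t(b_{e,t}-\theta_t)$ to the score of each active $e$.
\item One at a time, {\it split} the active nodes whose score is at least $\tau$: add the node to $E$ and replace it by its two children, with score zero. Stop as soon as $\lvert E\rvert=N$.
\end{enumerate}
Until the tracer stops, at most $N$ nodes are active and none of them is a leaf. At most $2N$ nodes ever take part in a round. Every leaf lies below exactly one active node $e$, and its key $\kappa$ satisfies $h_\kappa(x_t)=b_{e,t}$. Indeed, the string listed for $e$ is a prefix of $\kappa$ exactly when $b_{e,t}=1$, and the address of any other active node is not a prefix of $\kappa$.

\paragraph{Only live nodes are split}
Consider round $t$. Condition on the sets $A_f$, the sample, the coins of the predictor, the pads of the live nodes, the earlier coins of the tracer, and all the pad bits that it reads before the bits $r_e[t]$ of this round. For the active nodes $e$ that are not live, the bits $r_e[t]$ are still independent and uniform. So the products $b_{e,t}\cdot r_e[t]$ for these nodes are independent of $\theta_t$ and of all the bits $b_{f,t}$. Hence $b_{e,t}$ has mean $\theta_t$ even when we further condition on $\theta_t$ and $y_t$. Under this conditioning, the increment of the score of $e$ has mean zero and lies in an interval of length two.

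Number the nodes in the order in which they become active. Follow the score of the $i$'th node if that node is not live, and take it to be zero otherwise. This is a martingale, and by the maximal form of the Azuma--Hoeffding inequality it reaches $\tau$ with probability at most $e^{-\tau^2/(2T)}=1/(32N)$. By a union bound over $i\le2N$, all nodes in $E$ are live except with probability $1/16$.

\paragraph{Many nodes are split}
Let $\tilde y_t$ be the common value of the bits $b_{e,t}$ if they are all equal, and let $\tilde y_t=y_t$ otherwise. Since the predictor is faithful, with probability at least $3/4$ we have $\tilde y_t=y_t$ in all rounds. Put
\[G_t=\tilde y_t\sum_{e\text{ active}}(b_{e,t}-\theta_t).\]
Now condition on the sample, all the pads, the coins of the predictor and the earlier rounds. Then $\tilde y_t$ is a function of the bits $b_{e,t}$. Let $g(u)$ be its expectation when $u_t=u$. A vector of bits $(b_e)$ has probability $\prod_e\exp(ub_e)/(2\cosh u)$, so differentiating gives $g'(u)=\Ex[G_t\mid u_t=u]$.

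At $u=U$ all the bits equal $+1$ with probability at least $1-Ne^{-2U}=3/4$. So $g(U)\ge1/2$, and likewise $g(-U)\le-1/2$. Thus, conditionally,
\[\Ex[G_t]=\frac{g(U)-g(-U)}{2U}\ge\frac1{2U}\qquad\text{and}\qquad\Ex[G_t^2]\le N.\]
By Chebyshev's inequality, except with probability $1/16$, the sum of $G_t$ over the rounds played is at least the sum of these conditional means minus $4\sqrt{NT}$.

Suppose that this holds, that $\tilde y_t=y_t$ in all rounds, and that fewer than $N$ nodes were split in $T$ rounds. Then $\sum_tG_t$ is the sum of the final scores of all nodes, and no score exceeds $\tau+2$. Hence
\[\frac T{2U}-4\sqrt{NT}\le2N(\tau+2).\]
This implies $T=O(N^2\ln^3N)=O(T/\ln T)$, which is false for large $T$. So the tracer succeeds with probability at least $3/4-1/16-1/16=5/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}

\begin{proof}
For $-n\le s\le n$, let
\[N_s=\lvert\{e:\ e{+}\in E,\ \xi_e=s\}\rvert.\]
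If $\xi_e=-n$ then $A_{e+}$ is empty. So $N_{-n}=0$ whenever the tracer succeeds. We will show that, except with probability $1/8$, the equality $N_{-n}=0$ implies that $\sum_sN_s$ is $O(n^3\ln n)$ in the nested model and $O(n^2\ln^2n)$ in the uniform model. By symmetry the same holds for the nodes of the form $e{-}$. Since every node other than the root has one of the two forms, this proves the lemma.

Put $\Lambda=\ln(200n^2)$. Let {\it experiment $j$} be the experiment in which the $j$'th record is replaced by a fixed record before the sample is given to the predictor. Consider an event defined in terms of $E$ and the sets $A_e$. If it has probability at most $2e^{-\Lambda}$ in experiment $j$, then in the real experiment it has probability at most
\begin{equation}\label{eq:transfer}
2e^{1-\Lambda}+\frac1{100n^2}\le\frac1{25n^2}.
\end{equation}
To see this, condition on the sets $A_e$, the pads, the sample and the coins of the tracer, apply privacy, and average.

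In experiment $j$, the distribution of $E$ given the pads and the sets $A_e$ depends only on the pads and the sets $A_e\setminus\{j\}$, because these determine $(K_i)_{i\ne j}$. In the nested model we use Item 3 of Lemma~\ref{lem:encode} here. Consequently, given the pads and the sets $A_e\setminus\{j\}$, the output $E$ is independent of the sets $A_e$.

\paragraph{The nested model}
Fix $-n\le s<n$. Changing $\xi_e$ from $s$ to $s+1$ changes the membership of a single index $j$, namely $j=n+s+1$ if $s<0$ and $j=n-s$ otherwise. In experiment $j$, condition on the pads, on $E$, on the set of nodes with $\xi_e\in\{s,s+1\}$, and on all the other values $\xi_e$. Each node in this set still takes the two values with equal probability, independently. By Hoeffding's inequality,
\[\lvert N_{s+1}-N_s\rvert\le\sqrt{2\Lambda(N_s+N_{s+1})}\]
except with probability $2e^{-\Lambda}$.

By \eqref{eq:transfer}, all $2n$ of these inequalities hold in the real experiment except with probability $1/8$. They imply $\sqrt{N_{s+1}}\le\sqrt{N_s}+\sqrt{2\Lambda}$. If $N_{-n}=0$, then $N_s\le8n^2\Lambda$ for all $s$, and $\sum_sN_s=O(n^3\ln n)$.

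\paragraph{The uniform model}
Call the pair $(A_{e+},A_{e-})$ the {\it state} of $e$, and call $\xi_e$ its level. We say that $j$ {\it raises} a state of level $s$ if either $s<0$ and $j\notin A_{e+}$, or $s\ge0$ and $j\in A_{e-}$. Changing the membership of $j$ in that set gives a state of level $s+1$, and we say that $j$ {\it lowers} the new state.

Let $\up(s)$ and $\down(s)$ be the numbers of indices that raise and lower a state of level $s$. Thus $\up(s)=-s$ for $s<0$ and $\up(s)=n-s$ for $s\ge0$, while $\down(s)=\up(-s)$. Each of these functions takes each of the values $1,\ldots,n$ twice. For $-n\le s<n$ define
\[\chi_{j,s}(e)=\frac{1[\xi_e=s+1,\ j\text{ lowers the state of }e]}{\down(s+1)}-\frac{1[\xi_e=s,\ j\text{ raises the state of }e]}{\up(s)}.\]
Then $\sum_j\chi_{j,s}(e)=1[\xi_e=s+1]-1[\xi_e=s]$.

We claim that $\chi_{j,s}(e)$ has mean zero given the sets $A_{e\pm}\setminus\{j\}$. Indeed, raising by $j$ pairs the states counted in the second term with those counted in the first, and does not change these sets. All levels are equally likely, and a state is uniform within its level. Double counting gives
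\[\binom n{\lvert s\rvert}\up(s)=\binom n{\lvert s+1\rvert}\down(s+1),\]
so the contributions of two paired states cancel.

Fix $s^*>-n$ and put $F_j(e)=\sum_{s<s^*}\chi_{j,s}(e)$. At most two terms of this sum are nonzero, and if there are two then they have opposite signs. Hence $\lvert F_j(e)\rvert\le1$ and
\begin{equation}\label{eq:squares}
\sum_jF_j(e)^2\le\frac1{\up(\xi_e)}+\frac1{\down(\xi_e)},
\end{equation}
where a term with a zero denominator is omitted.

Let $h_n=\sum_{i\le n}1/i$ and $a=1/(8h_n)$. In experiment $j$, condition on the pads, on the sets $A_e\setminus\{j\}$ and on $E$. The variables $F_j(e)$ are then independent with mean zero. Since $\exp(x-x^2)\le1+x$ for $x\ge-1/2$, each variable $\exp(aF_j(e)-a^2F_j(e)^2)$ has mean at most one. By Markov's inequality,
\[\sum_{e:\,e+\in E}F_j(e)\le a\sum_{e:\,e+\in E}F_j(e)^2+\frac\Lambda a\]
except with probability $e^{-\Lambda}$.

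By \eqref{eq:transfer}, this holds in the real experiment for all $2n^2$ pairs $(j,s^*)$, except with probability $2/25<1/8$. Summing over $j$ and using \eqref{eq:squares}, we obtain
\[N_{s^*}-N_{-n}\le4ah_n\max_sN_s+\frac{n\Lambda}a=\frac12\max_sN_s+8nh_n\Lambda.\]
If $N_{-n}=0$, choose $s^*$ to maximize $N_{s^*}$. Then $\max_sN_s\le16nh_n\Lambda$, and $\sum_sN_s=O(n^2\ln^2n)$.
\end{proof}

\section{Counting queries and PAC prediction}\label{sec:cor}

It remains to derive the two corollaries. For the first we take the hypotheses to be short synthetic samples, as in \cite{BLR}.

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Choose $s=\poly(d,1/\alpha)$ so that every sample is approximated to within $\alpha/4$, on all of $Q$, by a sequence of $s$ records. Every sequence $g$ of $s$ records defines a hypothesis on $X=Q\times[0,1]$, with $h_g(q,\theta)=+1$ exactly when $q(g)\ge\theta$. On any $T'$ predicates a single record has at most $(T'+1)^{d^*}$ patterns. So this class induces at most $(T'+1)^{d^*s}$ labelings on any $T'$ points, and Theorem~\ref{thm:upper} applies with $d^*s$ in place of $d$. We use the loss
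\[\ell_S(h_g)=n\cdot\sup_{q\in Q}\lvert q(g)-q(S)\rvert,\]
whose infimum is at most $\alpha n/4$.

Answer a counting query $q$ by $\lceil\log_2(1/\alpha)\rceil$ steps of binary search on $[0,1]$, using queries $(q,\theta)$, and return the midpoint of the final interval. In total the predictor receives $T'=T\lceil\log_2(1/\alpha)\rceil$ adaptive queries, and $n\ge MT^{1/4}$ ensures $\Delta\le\alpha n/4$. A supported answer $+1$ then implies $q(S)\ge\theta-\alpha/2$, and a supported answer $-1$ implies $q(S)\le\theta+\alpha/2$. So $q(S)$ is within $\alpha/2$ of the final interval, whose length is at most $\alpha$.

For oblivious queries, ask $(q,\theta)$ for all the multiples $\theta$ of $\alpha/2$ in $[0,1]$, and return the largest $\theta$ that is answered $+1$ (or $0$ if there is none). The queries to the predictor are then oblivious as well, and the error is again at most $\alpha$.
\end{proof}

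The second corollary follows by the usual vote of hypotheses trained on disjoint parts of the sample \citep{DF,BTT}.

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
The predicates $q_x(h)=1[h(x)=1]$ on $H$ have VC dimension $d^*$ and dual VC dimension $d$. Let $m$ be the number of records that Corollary~\ref{cor:count} needs for these predicates, with error $1/10$ and failure probability $\beta/2$.

Split the sample into $m$ blocks of size $O((d\log(2/\alpha)+\log(m/\beta))/\alpha)$, and let $h_i\in H$ minimize the empirical loss on block $i$. With probability at least $1-\beta/2$, every $h_i$ has error at most $\alpha/3$ under $\cD$ \citep{BEHW}. In that case, by Markov's inequality, the set of points on which more than a third of the $h_i$ err has measure at most $\alpha$.

Run the algorithm of Corollary~\ref{cor:count} on $(h_1,\ldots,h_m)$. Answer a query $x$ by $+1$ if the estimate of $q_x$ is at least $1/2$, and by $-1$ otherwise. When all estimates are accurate, this is correct outside the set above. One example affects only one $h_i$, so the predictor is private.
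\end{proof}

\section{Conclusion}

Finite VC dimension does not allow private learning, but it does reduce the cost of $T$ adaptive predictions from $\sqrt T$ to $T^{1/4}$. For reliable prediction with a general loss this exponent is optimal.

We leave two questions open. The first is the right exponent for reliable prediction with the empirical loss, which lies between $1/6$ and $1/4$. The second is whether the tasks of Corollaries~\ref{cor:count} and~\ref{cor:pac}, which our lower bounds do not cover, can be solved at a cost polylogarithmic in $T$. Our results also do not settle the question of \cite{NST} on how the sample complexity of private learning grows with the size of a class of small VC dimension.

\appendix

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

\begin{proof}
Put $s=2L/\eps$, so that $s\ge2$ and $s\rho\le1/5$. Fix a history that leads to a paid position. Let $p,p'$ be the two conditional distributions of the next bit, and let $q=\min_bp(b)$. On the common support write $p'(b)=p(b)(1+u_b)$. Then $\sum_bp(b)u_b=0$ and $\lvert u_b\rvert\le e^\rho-1\le2\rho$. For the more likely value, these give $\lvert u_b\rvert\le2\rho q/(1-q)$. Hence
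\[\sum_bp(b)u_b^2\le4\rho^2q+\frac{4\rho^2q^2}{1-q}\le8\rho^2q.\]
Since $1+u_b\ge e^{-\rho}$, Taylor's theorem gives
\[(1+u_b)^{-s}\le1-su_b+\frac{s(s+1)}2e^{\rho(s+2)}u_b^2\le1-su_b+2s^2u_b^2.\]
Therefore $\sum_bp(b)\bigl(p(b)/p'(b)\bigr)^s\le\exp(16s^2\rho^2q)$.

Let $R=P/P'$ be the likelihood ratio of the whole sequence. Applying the last bound one position at a time shows that $\Ex_P[R^s\exp(-16s^2\rho^2W)]\le1$. We have $s\eps=2L$ and $16s^2\rho^2V\le L$, so Markov's inequality gives
\[P(R>e^\eps,\ W\le V)\le\exp(-s\eps+16s^2\rho^2V)\le e^{-L}.\]
The lemma follows, since $P(E)\le e^\eps P'(E)+P(R>e^\eps)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:encode}}\label{app:encode}

\begin{proof}
Call the configuration excluded in Item 1 a {\it triangle}. We use induction on $n$. For $n=1$, let $Z$ and $Y$ both be the set of all subsets of $\cK$. Let the relation be equality and let $K(\cdot)$ be the identity. Assume now that $Z,Y$ have been constructed for $n$. We construct $Z',Y'$ for $n+1$.

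\paragraph{The construction}
A {\it cell} is a pair $(y,K)$ with $y\in Y$ and $K\subseteq K(y)$. It lies in row $y$ and column $K$. Let $Y'$ be the set of all assignments $w$ of bits in $\{0,1\}$ to the cells in which exactly one column has an odd sum. Let $K(w)$ be that column. The set $Z'$ has two kinds of points.
\begin{itemize}
\item For every $w\in Y'$ there is a point $z_w$ that belongs to $w$ alone, with $K(z_w)=K(w)$.
\item For every $z\in Z$, and every assignment $u$ of bits to the cells in the rows $y$ with $z\notin y$, there is a point $(z,u)$ with $K(z,u)=K(z)$. It belongs to $w$ if $w$ extends $u$ and $K(w)\subseteq K(z)$.
\end{itemize}
Item 2 holds by definition.

\paragraph{There is no triangle}
Suppose that three points form a triangle with $w_1,w_2,w_3$. Each of them lies in two different members of $Y'$, so they have the form $(z_i,u_i)$. Let $\{i,j,k\}=\{1,2,3\}$. Both $w_j$ and $w_k$ extend $u_i$.

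We claim that $w_i$ does not extend $u_i$. If $K(w_i)\subseteq K(z_i)$, this follows from $(z_i,u_i)\notin w_i$. Otherwise $K(w_i)\ne K(w_j)$, because $K(w_j)\subseteq K(z_i)$. The column $K(w_i)$ then has an odd sum in $w_i$ and an even sum in $w_j$, so the two assignments differ in some cell $(y,K(w_i))$. As $K(w_i)\subseteq K(y)$, we have $K(y)\not\subseteq K(z_i)$, and so $z_i\notin y$ by Item 2. Thus this cell is in the domain of $u_i$, which proves the claim.

So for each $i$ there is a row $y_i$ with $z_i\notin y_i$, containing a cell in which $w_i$ differs from both $w_j$ and $w_k$. The assignments $w_i$ and $w_k$ both extend $u_j$, so they agree on every row that does not contain $z_j$. Hence $z_j\in y_i$. Thus $z_1,z_2,z_3$ and $y_1,y_2,y_3$ form a triangle, contrary to the induction hypothesis.

\paragraph{The distribution}
Let $K_1\supseteq\cdots\supseteq K_{n+1}$ be a chain. Draw $(z_1,\ldots,z_n,y)$ from the distribution assigned to its first $n$ members. Independently, draw $w$ uniformly among the members of $Y'$ with $K(w)=K_{n+1}$. There are such members, since $(y,K_{n+1})$ is a cell. For $i\le n$ let $z'_i=(z_i,u_i)$, where $u_i$ is the restriction of $w$ to the rows that do not contain $z_i$. Let $z'_{n+1}=z_w$ and $y'=w$. Then $z'_i\in y'$ and $K(z'_i)=K_i$ for all $i$.

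For $j\le n$, the tuple $(z'_i)_{i\ne j}$ is a function of $(z_i)_{i\ne j}$ and $w$. These are independent, and their distributions depend only on $(K_i)_{i\ne j}$.

For $j=n+1$, condition on $(z_1,\ldots,z_n,y)$. Every $z_i$ belongs to $y$, so $(z'_1,\ldots,z'_n)$ depends only on the part of $w$ outside row $y$. Let $K,K'$ be two different subsets of $K_n=K(y)$. Flipping the cells $(y,K)$ and $(y,K')$ is a bijection between the assignments with $K(w)=K$ and those with $K(w)=K'$, and it changes nothing outside row $y$. So the distribution of $(z'_1,\ldots,z'_n)$ does not depend on $K_{n+1}$. This proves Item 3 and completes the induction.
\end{proof}

\end{document}
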